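\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\Rec}{\mathrm{Rec}}

\begin{document}

\title{On Rare Sex, Mixability, and the Genotype That Wins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textit{``One oarsman on his own cannot win the Oxford and Cambridge boat race. He needs eight colleagues.''}
\flushright ---Richard Dawkins, 1976
\end{quote}

\begin{abstract}
Meir and Parkes~\cite{MP} showed that under selection and recombination each gene follows a multiplicative weights rule. They also observed in simulations that on a random fitness matrix the population usually misses the fittest genotype. We ask how much recombination it takes to miss it, and which genotype wins in its place.

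Take two genes with $n$ alleles each, independent uniform fitness values in $[1-s,1+s]$, a uniform initial population, and recombination rate $r=sn^{-\alpha}$. We prove that the following holds with probability tending to one. If $\alpha>1$, the fittest genotype wins. If $2/(k+1)<\alpha<2/k$, the population selects the allele whose $k$ best genotypes have the highest average fitness, and converges to the best of these $k$ genotypes. For $k\ge2$ the winner has rank of order $n^{1-1/k}$ among the $n^2$ genotypes, with an explicit limit law. The outcome of evolution thus passes through infinitely many phase transitions as sex becomes more common.
\end{abstract}

\section{Introduction}

An infinite asexual population that contains every genotype converges to the fittest one. A sexual population need not do so, because recombination keeps taking that genotype apart. Chastain, Livnat, Papadimitriou and Vazirani~\cite{CLPV} described the sexual process as a repeated identical interest game, in which the players are genes that use the multiplicative weights update algorithm (MWUA). Their description requires the selection strength $s$ to be small compared with the recombination rate $r$.

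Meir and Parkes~\cite{MP} removed this requirement by allowing the players' strategies to be correlated. When selection precedes recombination, their update rule does not mention $r$ at all. Recombination acts only through the correlation, which can be strong when $r$ is small compared with $s$. They then ran the dynamics on matrices with independent uniform entries, and reported two findings: most runs end at a suboptimal genotype, and the quality of the outcome appears to be insensitive to $s$.

The same learning rule therefore finds the optimum at $r=0$ and misses it at larger $r$. How large must $r$ be for this to happen? And when it happens, can the winner be read off the matrix? Convergence to equilibrium does not settle either question, since a random $n\times n$ identical interest game has about $n/2$ pure Nash equilibria~\cite{CMQS}.

\subsection{Our Contribution}

We answer both questions for large $n\times n$ matrices, when $r/s$ is a negative power of $n$ and the initial population is uniform. Define the \emph{$k$-mixability} of an allele as the average of the $k$ largest entries in its row or column. We show (Theorem~\ref{th:main}) that if
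\[
r/s=n^{-\alpha}\qquad\text{with}\qquad \frac{2}{k+1}<\alpha<\frac2k ,
\]
then with high probability the population converges to the fittest genotype that carries the allele of highest $k$-mixability. The result concerns the exact discrete-time dynamics and allows any $s\le\frac12$. It locates each transition up to a polylogarithmic factor. Table~\ref{tab:stairs} lists the first phases.

In particular, the optimum survives until $r\approx s/n$, although its advantage over the second best genotype is only of order $s/n^2$. Beyond that point it loses to a genotype of rank about $\sqrt n$. That genotype in turn is the winner until $r\approx sn^{-2/3}$, and so on. In every phase we find the limiting distribution of the winner's rank, and of the quality measure used by Meir and Parkes (Corollary~\ref{cor:rank}).

The mechanism is as follows. Recombination has little effect until selection has reduced the population to roughly its best $N=n\sqrt{r/s}$ genotypes. From then on, a recombinant offspring is typically unfit, unless its parents share an allele. In that case it is a copy of one of them. A group of survivors that share an allele, with total frequency $p$, therefore gains about $rp$ in growth rate. This feedback favors the largest groups, and groups of size $k$ first appear when $N\approx n^{1-1/k}$.

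\subsection{Related Work}

For product distributions, Mehta, Panageas and Piliouras~\cite{MPP} proved that MWUA generically converges to a pure equilibrium. Pontz and Feldman~\cite{PF} studied the loss of variation for two linked loci with several alleles. With three loci, Weissman~\cite{Wei} recently found stable polymorphisms, cycles and chaos. These papers ask whether a single genotype takes over, whereas we ask which one does.

The idea that sex favors alleles that do well with many partners is the \emph{mixability} theory of Livnat, Papadimitriou, Dushoff and Feldman~\cite{LPDF}. Their measure averages over all partners, and so corresponds to $k=n$. It was supported by numerical iteration, and later by an analysis of a simple symmetric case~\cite{LPF}. The closest work in spirit to ours is by Neher and Shraiman~\cite{NS} and Neher et al.~\cite{NVMS}. For finite populations with many loci and random epistasis, they found a transition from selection of genotypes to selection of alleles as $r$ grows, using simulations and methods from statistical physics. They also noted that a large clone benefits from mating with itself. To our knowledge, neither the identity of the winner nor an infinite sequence of transitions has been established before.

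Equilibrium selection in the same random games is understood for best-response dynamics. Collevecchio, Mimun, Quattropani and Scarsini~\cite{CMQS} showed that from a random start it reaches an equilibrium whose rank is of order $n$, and computed the limit law. Our thresholds come from those of Erd\H{o}s and R\'enyi~\cite{ER} for the appearance of trees in a random graph. An infinite sequence of transitions in a process with positive feedback is also known for superlinear preferential attachment, where Oliveira and Spencer~\cite{OS} compare explosion times. Our comparison of groups is a deterministic analogue of that idea.

\section{Definitions}

\begin{table}[t]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
range of $r/s$ & the selected allele has the best & rank & $1-q$\\
\hline
below $n^{-1}$ & single entry & $1$ & $0$\\
$n^{-1}$ to $n^{-2/3}$ & average of two entries & $n^{1/2}$ & $n^{-3/2}$\\
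$n^{-2/3}$ to $n^{-1/2}$ & average of three entries & $n^{2/3}$ & $n^{-4/3}$\\
$n^{-1/2}$ to $n^{-2/5}$ & average of four entries & $n^{3/4}$ & $n^{-5/4}$\\
\hline
\end{tabular}
\caption{\label{tab:stairs}The first four phases. The last two columns give the order of magnitude of the winner's rank and of its loss in quality.}
\end{table}

\subsection{Population dynamics}

We use the 2-locus haploid model of~\cite{MP}. Each gene has $n$ alleles, and the genotype $\langle a_i,b_j\rangle$ has fitness $w_{ij}$. A population is a distribution $P=(p_{ij})$ with marginals $x_i$ and $y_j$. Selection and recombination are the maps
\[
\Sel(P)_{ij}=\frac{w_{ij}p_{ij}}{\sum_{i'j'}w_{i'j'}p_{i'j'}},
\qquad
\Rec(P)_{ij}=(1-r)p_{ij}+r\,x_iy_j .
\]
The RS dynamics iterates $\Sel\circ\Rec$, and the SR dynamics iterates $\Rec\circ\Sel$. We always start from the uniform distribution $P^0$. A genotype \emph{wins} if its frequency tends to $1$ as $t\to\infty$.

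Since $\Rec(P^0)=P^0$, the SR population at time $t$ is the image under $\Rec$ of the RS population at time $t$. The two have the same marginals, and hence the same winner. We analyze RS.

\subsection{Random identical interest games}

The entries of $W=(w_{ij})$ are independent and uniform on $[1-s,1+s]$. Both $s\in(0,\frac12]$ and $r\in[0,\frac12]$ may depend on $n$. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$.'' The \emph{rank} of a genotype is its position among all $n^2$ genotypes, the fittest having rank $1$. As in~\cite{MP}, the \emph{quality} of a genotype of fitness $w$ is $q=(w-1)/(\max_{ij}w_{ij}-1)$.

Among all $2n$ alleles, take one of highest $k$-mixability. The fittest genotype that carries it is the \emph{$k$-champion}. It is almost surely unique, and the $1$-champion is the global optimum.

Fix $k\ge1$ and let $L=\ln n$. We say that the parameters are in \emph{phase $k$} if
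\begin{equation}\label{eq:phase}
n^{-2/k}L^{80}\;\le\; r/s\;\le\; n^{-2/(k+1)}L^{-80}.
\end{equation}
We have not tried to optimize the powers of $L$. Throughout, $n$ is large and implicit constants depend only on $k$.

\subsection{Weights and scales}

We view the alleles as the vertices $u,v$ of a complete bipartite graph, and the genotypes as its edges $g=uv$. A \emph{$k$-star} is a set of $k$ edges with a common endpoint, called its center. The \emph{cost} of an edge is $\xi_g=\ln\frac{1+s}{w_g}$. Costs range over an interval that contains $[0,2s]$ and is contained in $[0,3s]$. On it their density lies between $1/(4s)$ and $1/s$.

Let $\rho=r/(1-r)\le 2r$. The RS population at time $t$ is proportional to the \emph{weights} $z^t_g$ defined by $z_g^0=1$ and
\begin{equation}\label{eq:step}
z^{t+1}_{uv}=e^{-\xi_{uv}}\bigl(z^t_{uv}+\gamma_tX^t_uX^t_v\bigr),
\qquad
X^t_v=\sum_u z^t_{uv},\quad Z_t=\sum_g z_g^t,\quad \gamma_t=\frac{\rho}{Z_t}.
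\end{equation}
Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
z^t_{uv}=e^{-\xi_{uv}t}+\sum_{\sigma<t}\gamma_\sigma X^\sigma_uX^\sigma_v\,e^{-\xi_{uv}(t-\sigma)} .
\end{equation}
We call $\Gamma_t=\sum_{\sigma<t}\gamma_\sigma$ the \emph{clock}. We will use the scales
\[
\eps=\sqrt{r/s},\quad \tau=\frac{n}{s\eps},\quad N=n\eps=r\tau,\quad D=\eps n^{1/k},\quad T=\lceil L^{10}\tau\rceil,\quad E_t=\frac{n}{1+st}.
\]
Informally, $\tau$ is the time at which recombination starts to matter, $N$ is the number of genotypes that remain then, and $E_t$ is the average weight of an allele when $r=0$. In phase $k$,
\begin{equation}\label{eq:scales}
L^{40}\le D\le D^k\le N,\qquad \eps D\le L^{-80},\qquad \eps D^k=n\eps^{k+1}\le L^{-40(k+1)} .
\end{equation}
The middle inequality uses $1/k\le 2/(k+1)$.

\section{Analysis of the Fitness Matrix}

This section collects the properties of $W$ that the dynamics depends on. The first two lemmas do not involve any assumption on $r$.

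\begin{lemma}\label{lem:count}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $x\in[sL^2/n^2,s]$, there are $\Theta(n^2x/s)$ edges of cost at most $x$. Consequently $\gamma_t=O(r(1+st)/n^2)$ whenever $1+st\le n^2/L^2$.
\item[(b)] For all $v$ and all $t\ge0$, we have $\sum_u e^{-\xi_{uv}t/4}=O(L+E_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The count in (a) follows from Chernoff bounds at dyadic values of $x/s$. Taking $x=s/(1+st)$ gives $Z_t\ge\sum_ge^{-\xi_gt}=\Omega(n^2/(1+st))$. In the same way, every vertex has $O(L+nx/s)$ edges of cost at most $x$, for all $x$. Integrating against $\frac t4e^{-xt/4}\,dx$ bounds the sum in (b) by $O(L+n/(st))$. The sum is also at most $n$.
\end{proof}

Let $d_g=(1+s-w_g)/(2s)$, which is uniform on $[0,1]$. The \emph{profile} of a $k$-star is the vector of its $k$ values $n^{1+1/k}d_g$, in increasing order.

\begin{lemma}\label{lem:poisson}
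The set of profiles converges in distribution to a homogeneous Poisson process on $\{0\le y_1\le\dots\le y_k\}$. Its intensity is $2$ for $k\ge2$, and $1$ for $k=1$.
\end{lemma}
\begin{proof}
Fix a bounded Borel subset $A$ of this cone. A given star has its profile in $A$ with probability $k!\,\mathrm{vol}(A)\,n^{-k-1}$. There are $2n\binom nk$ stars for $k\ge2$ and $n^2$ for $k=1$, so the mean count has the stated limit.

We use the Chen--Stein bound~\cite[Theorem~1]{AGG}. It concerns indicators that are each independent of the family of their non-neighbors, and says that their sum is within $O(b_1+b_2)$ in total variation of the Poisson law with the same mean. Here $b_1$ sums the product of the two probabilities over neighboring or equal pairs, and $b_2$ sums the joint probability over distinct neighboring pairs.

Let two stars be neighbors if they share an edge. Then $b_1=O(n^{-2})$. The union of two distinct neighbors is a tree with $j$ edges, where $k<j<2k$. Such pairs contribute $O(n^{j+1}n^{-j(1+1/k)})=O(n^{-1/k})$ to $b_2$. Thus the count in every such $A$ is asymptotically Poisson, which implies the lemma.
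\end{proof}

From here until Theorem~\ref{th:main} we assume \eqref{eq:phase}. Let $h_g=\tau\xi_g$, which has density at most $\eps/n$. Call $g$ \emph{elite} if $h_g\le L^{30}$, and \emph{ordinary} otherwise. A \emph{component} is a connected component of the graph of elite edges, possibly an isolated vertex. For a fixed vertex $v$, we write $\sum'_u$ for a sum over its ordinary edges $uv$.

For a $k$-star $C$ let $h(C)=\sum_{g\in C}h_g$. If a component $C$ is a $k$-star, set $B_C=\max\{1,1/h(C)\}$. For all other components set $B_C=1$. Write $B_v=B_C$ for $v\in C$. We will see that, up to a logarithm, $B_C$ bounds the weight that $C$ can reach before the winner pulls ahead.

\begin{lemma}\label{lem:graph}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every component is a tree with at most $k$ edges.
\item[(b)] The $k$ best edges of the allele of highest $k$-mixability form a component $C^*$, and $\frac1{LD}\le h(C^*)\le\frac LD$. Every other $k$-star has $h(C)\ge(1+1/L)h(C^*)$.
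\item[(c)] $\sum_{v:B_v>1}B_v\le L^2D^k$.
\item[(d)] For every $v$, we have $\sum'_u B_u/h_{uv}=O(L^{-27}/B_v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:scales}, the expected number of elite cycles is at most $\sum_{j\ge4}(L^{30}\eps)^j=o(1)$. The expected number of elite trees with $k+1$ edges is $O(n(L^{30}\eps)^{k+1})=o(1)$.

(b) The star $C^*$ is the one whose profile has the least sum. By Lemma~\ref{lem:poisson}, the least and second least sums converge jointly to distinct positive random variables. Since $\xi_g=-\ln(1-\frac{2s}{1+s}d_g)$, we have
\[
h_g\ge\frac{2}{(1+s)D}\,n^{1+1/k}d_g ,
\]
with equality up to a factor $1+O(d_g)$. On $C^*$ this factor is w.h.p.\ $1+O(1/n)$. The bounds on $h$ follow. In particular the edges of $C^*$ are elite, so $C^*$ is a component by (a).

(c) The expected number of $k$-stars with $h(C)\le x$ is at most $2(Dx)^k$. Summing over dyadic $x$, the sum of $1/h(C)$ over stars with $\frac1{LD}\le h(C)\le1$ has expectation $O(LD^k)$. Now apply Markov's inequality and (b).

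(d) Condition on the elite edges and their costs. We may assume that (c) holds and that $B_v\le LD$ for all $v$. In particular $\sum_vB_v\le3n$. The ordinary values $h_g$ are now independent, exceed $L^{30}$, and have density at most $2\eps/n$. We claim that w.h.p.
\begin{equation}\label{eq:sep}
h_{uv}\ge L^{30}B_uB_v\qquad\text{for every ordinary edge }uv .
\end{equation}
A violation needs $B_uB_v>1$, so its probability is at most $(2\eps/n)\cdot L^{30}\cdot L^2D^k\cdot3n=o(1)$.

Split the ordinary edges at $v$ into $O(L^2)$ classes, according to $B_u\in[\beta,2\beta)$ and $h_{uv}\in[x,2x)$ for dyadic $\beta$ and $x$. At most $3n/\beta$ vertices have $B_u\ge\beta$, so a class has expected size at most $6\eps x/\beta$. By Chernoff bounds, w.h.p.\ all classes at all vertices have size $O(L+\eps x/\beta)$. A class then contributes $O(L\beta/x+\eps)$ to the sum. If it is nonempty, \eqref{eq:sep} gives $\beta/x\le2L^{-30}/B_v$. Finally, $\eps\le L^{-79}/B_v$ by \eqref{eq:scales}.
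\end{proof}

\section{Analysis of the Population Dynamics}

Fix a matrix with the properties in Lemmas~\ref{lem:count} and~\ref{lem:graph}. The rest of the argument is deterministic. Write $B^*=B_{C^*}$, so that $B^*=\max_vB_v$ and $D/L\le B^*\le LD$. For $t\le T$, Lemma~\ref{lem:count}(a) gives
\begin{equation}\label{eq:gamma}
\gamma_t=O(L^{10}/\tau),\qquad \gamma_tE_t=O(\eps/\tau),\qquad \sum_{t\le T}\gamma_tE_t^2=O(\eps^2L)=o(1).
\end{equation}
It also gives $\Gamma_t=O(t^2/\tau^2)+o(1)$. We can therefore choose a constant $c_0\in(0,1)$ such that
\begin{equation}\label{eq:t0}
\Gamma_{t_0}\le\frac1{4k},\qquad\text{where }t_0=\lceil c_0\tau\rceil .
\end{equation}
Note also that $h(C^*)T/\tau=O(L^{-29})$, so selection barely acts on $C^*$ before time $T$.

\subsection{The race}

The weight of a component is $S^t_C=\sum_{g\in C}z^t_g$. If we ignore costs and ordinary edges, a $k$-star obeys $dS/d\Gamma=S^2$ with $S=k$ initially, and it explodes when the clock reaches $1/k$. Any other component needs longer. Small costs delay the explosion by an amount proportional to $h(C)$. The following lemmas make this comparison exact. We never have to compute the clock, because all components share it.

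\begin{lemma}\label{lem:clock}
Let $\varphi^*(t)=\sum_{g\in C^*}e^{-\xi_gt}$. Then $\sum_{t\ge0}\gamma_t\varphi^*(t)\le1+\rho$. In particular, $\Gamma_T\le1/k+o(1)$.
\end{lemma}
\begin{proof}
Define $H^*_0=1$ and $H^*_{t+1}=H^*_t(1+\gamma_tH^*_t\varphi^*(t))$. For $g=uv\in C^*$ we have $X^t_uX^t_v\ge z^t_gS^t_{C^*}$, so $z_g^t\ge H^*_te^{-\xi_gt}$ by induction. Thus $\gamma_tH^*_t\varphi^*(t)\le\gamma_tZ_t=\rho$, and
\[
\frac1{H^*_t}-\frac1{H^*_{t+1}}\ge\frac{\gamma_t\varphi^*(t)}{1+\rho}.
\]
Sum over $t$. For the last claim, $\varphi^*(t)\ge k-h(C^*)t/\tau=k-o(1)$ when $t\le T$.
\end{proof}

Let $T_1$ be the first time $t$ at which one of the following occurs:
\[
S^t_{C^*}\ge L^8B^*,\qquad S^t_C\ge L^2B_C\ \text{ for some component }C\ne C^*,\qquad t=T .
\]
Our goal is to show that it is the first. For a vertex $v$ in a component $C$, put
\[
Q_v^t=\max\Bigl\{1,\max_{\sigma\le t}S_C^\sigma\Bigr\},\qquad
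R_v^t={\sum_u}'z^t_{uv},\qquad
F_v^t={\sum_u}'e^{-\xi_{uv}t/4}.
\]
Then $X_v^t\le Q^t_v+R^t_v$. We first bound the weight $R_v^t$ on ordinary edges.

\begin{lemma}\label{lem:ordinary}
For all $v$ and all $t\le T_1$,
\begin{align}
R_v^t&\le2F^t_v+L^{-7}(Q_v^t+E_t)/B_v,\label{eq:R}\\
X_v^t&=O(L+Q_v^t+E_t),\label{eq:X}\\
{\sum_u}'\sum_{\sigma<t}\gamma_\sigma X_u^\sigma e^{-\xi_{uv}(t-\sigma)/2}&=O(L^{-9}/B_v).\label{eq:kernel}
\end{align}
Moreover, for every component $C$, the ratio $\eta^t_C=\max_{v\in C}R^t_v/Q^t_v$ satisfies
\begin{equation}\label{eq:noise}
\sum_{t<T_1}\gamma_t\bigl(\eta_C^t+(\eta^t_C)^2\bigr)=O(L^{-7}/B_C).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}(b), \eqref{eq:R} implies \eqref{eq:X}. We prove \eqref{eq:R} by induction on $t$. Suppose it holds at all $\sigma<t$. Since $\sigma<T_1$, we have $X_u^\sigma=O(L^8B_u+E_\sigma)$, and hence $\gamma_\sigma X_u^\sigma=O(L^{18}B_u/\tau)$ by \eqref{eq:gamma}. As $\sum_{j\ge1}e^{-\xi_gj/2}\le2\tau/h_g$, Lemma~\ref{lem:graph}(d) gives \eqref{eq:kernel}.

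Now sum \eqref{eq:unroll} over the ordinary edges at $v$, and split the times $\sigma$ at $t/2$. For $\sigma\ge t/2$ we have $E_\sigma\le2E_t$, so $X_v^\sigma=O(L(Q^t_v+E_t))$. By \eqref{eq:kernel}, these times contribute $O(L^{-8})(Q^t_v+E_t)/B_v$.

For $\sigma<t/2$ we have $e^{-\xi(t-\sigma)}\le e^{-\xi t/4}e^{-\xi(t-\sigma)/2}$. By \eqref{eq:gamma} and Lemma~\ref{lem:graph}(d), each ordinary edge satisfies
\[
\sum_{\sigma<t}\gamma_\sigma X_u^\sigma X_v^\sigma e^{-\xi_{uv}(t-\sigma)/2}
=O\Bigl(\frac{L^{26}B_uB_v}{h_{uv}}+\sum_{\sigma\le T}\gamma_\sigma E_\sigma^2\Bigr)=o(1).
\]
So these times contribute at most $F^t_v$, as do the initial terms $e^{-\xi_{uv}t}$. This proves \eqref{eq:R}.

For \eqref{eq:noise}, use $R_v^t/Q_v^t\le2F_v^t+L^{-7}(1+E_t)/B_v$. By \eqref{eq:gamma} and Lemma~\ref{lem:clock}, $\sum_{t<T}\gamma_t(1+E_t)^2=O(1)$, which handles the second term and its square. For the first term,
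\[
\gamma_t\bigl(F_v^t+(F_v^t)^2\bigr)=O\bigl(\gamma_t(L+E_t)\bigr)F_v^t=O(L^{11}/\tau)F_v^t,
\]
and $\sum_{t\ge0}F_v^t\le\sum'_u6\tau/h_{uv}=O(\tau L^{-27}/B_v)$. Finally, $C$ has at most $k+1$ vertices.
\end{proof}

The factor $1/B_C$ in \eqref{eq:noise} is essential. The leading stars are separated by very small margins, and it is on these stars that the error is smallest.

\begin{proposition}\label{prop:race}
Every component $C\ne C^*$ has $S_C^t=O(LB_C)$ for all $t\le T_1$. Moreover, $T_1>t_0$.
\end{proposition}
\begin{proof}
We write $\eta$ for $\eta_C^t$. We repeatedly use the fact that $0<y'\le y+cy^2$ implies $1/y'\ge1/y-c$, for $y>0$ and $c\geq 0$.

\emph{Components that are $k$-stars.} Let $\psi_g(t)=\max\{e^{-\xi_gt},\frac12\}$ and $\varphi_C(t)=\sum_{g\in C}\psi_g(t)$. Let $H_t$ be the maximum of $z_g^\sigma/\psi_g(\sigma)$ over $g\in C$ and $\sigma\le t$. Then $H_0=1$, and $Q_v^t\le kH_t$ on $C$. If $g=uv\in C$ and $v$ is the center, then
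\[
X^t_u\le H_t\psi_g(t)(1+2k\eta),\qquad X^t_v\le H_t(\varphi_C(t)+k\eta).
\]
Since $e^{-\xi_g}\psi_g(t)\le\psi_g(t+1)$, Eq.~\eqref{eq:step} gives $H_{t+1}\le H_t+\gamma_tH_t^2(\varphi_C(t)+O(\eta+\eta^2))$. By \eqref{eq:noise},
\begin{equation}\label{eq:H}
\frac1{H_t}\ge1-\sum_{\sigma<t}\gamma_\sigma\varphi_C(\sigma)-O(L^{-7}/B_C).
\end{equation}
If $\Gamma_t\le\frac1{2k}$, then $H_t\le3$. This also holds for $C=C^*$.

Suppose now that $\Gamma_t>\frac1{2k}$ and $C\ne C^*$. For $\sigma\le T$ put $x=h(C)\sigma/\tau$ and $y=h(C^*)\sigma/\tau$, so that $y\le x/(1+1/L)$ and $y\le L^{-2}$. The function $\omega(x)=\min\{1-e^{-x},\frac12\}$ is concave and vanishes at $0$, so it is subadditive. Hence $\varphi_C(\sigma)\le k-\omega(x)$, and
\[
\varphi^*(\sigma)-\varphi_C(\sigma)\ge\omega(x)-y\ge\frac{\min\{x,1\}}{4L}.
\]
To check the last inequality for $x\le\frac1{2L}$, use $\omega(x)\ge x(1-\frac1{4L})$ and $y\le x(1-\frac1{2L})$. For larger $x$, use $\omega(x)\ge\frac12\min\{x,1\}$ and $y\le L^{-2}$.

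When $\sigma\ge t_0$ we have $\min\{x,1\}\ge c_0/B_C$. By \eqref{eq:t0}, these times contribute at least $\frac1{4k}$ to $\Gamma_t$. Combining \eqref{eq:H} with Lemma~\ref{lem:clock}, we get
\[
\frac1{H_t}\ge\frac{c_0}{16kLB_C}-\rho-O(L^{-7}/B_C).
\]
Since $\rho\le\eps^2\le L^{-79}/B_C$, it follows that $H_t=O(LB_C)$.

\emph{Other components.} Let $C$ have $j\ge1$ edges. For $g=uv\in C$, let $\hat z^t_g=1+\sum_{\sigma<t}\gamma_\sigma X_u^\sigma X_v^\sigma$. This is nondecreasing in $t$ and is at least $z_g^t$. Let $U_t=\sum_{g\in C}\hat z_g^t$, and let $\hat X^t_v$ be the sum of $\hat z^t_g$ over the edges of $C$ at $v$. Then $X_v^t\le\hat X_v^t+\eta U_t$. The sum of $\hat X^t_u\hat X^t_v$ over all row--column pairs in $C$, adjacent or not, equals $U_t^2$. Therefore $U_{t+1}\le U_t+\gamma_tU_t^2(1+O(\eta+\eta^2))$. If $j<k$, Lemma~\ref{lem:clock} and \eqref{eq:noise} give $1/U_t\ge1/j-1/k-o(1)$.

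If $j=k$ and the tree $C$ is not a star, then some row and some column of $C$ are not adjacent in $C$. Their product $\hat X^t_u\hat X^t_v$ is at least $1$, so we may subtract $\gamma_t$ from the bound on $U_{t+1}$. This yields
\[
\frac1{U_t}\ge\frac1k-\Gamma_t+\sum_{\sigma<t}\frac{\gamma_\sigma}{U_\sigma^2}-o(1).
\]
While $\Gamma_t\le\frac1{2k}$, we get $U_t\le3k$. Afterwards the sum is at least $1/(18k^3)$, and Lemma~\ref{lem:clock} gives $1/U_t\ge1/(18k^3)-o(1)$. In all cases $S^t_C\le U_t=O(1)$.

We have shown that the second condition in the definition of $T_1$ does not occur. The first cannot occur by time $t_0$, since until then $S^t_{C^*}\le3k$.
\end{proof}

\begin{proposition}\label{prop:time}
We have $T_1=O(L^9\tau)$ and $S^{T_1}_{C^*}\ge L^8B^*$. At time $t=T_1$,
\[
X^t_v=O(LB_v)\ \text{ for }v\notin C^*,\qquad
\sum_{v\notin C^*}X^t_v=O(L^3N),\qquad
\sum_{v\in C^*}R^t_v=O(L^{-7})S^t_{C^*}.
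\]
\end{proposition}
\begin{proof}
Let $t_0\le t\le T_1$. Then $E_t=O(\eps)$ and $F_v^t\le ne^{-c_0L^{30}/4}$, so \eqref{eq:R} gives $R_v^t=O(L^{-7})Q_v^t$. By Proposition~\ref{prop:race}, $X_v^t=O(LB_v)$ outside $C^*$.

By Lemma~\ref{lem:count}(a), $O(L^2N)$ vertices have an edge with $h_g\le L^2$. By Lemma~\ref{lem:graph}(c), those outside $C^*$ have total weight $O(L^3N)$.

Any other vertex $v$ has $B_v=1$, and all its edges have cost at least $\mu=L^2/\tau$. Let $f(t)=\max_{\sigma\le t}e^{\mu\sigma/2}X_v^\sigma$. From \eqref{eq:unroll} and \eqref{eq:kernel}, for all $t\le T_1$,
\[
f(t)\le n+\tfrac12f(t)+\sum_{\sigma<t}\ell_\sigma f(\sigma),
\qquad\text{where }\ \ell_\sigma=\gamma_\sigma\sum_{u:\,uv\text{ elite}}X_u^\sigma .
\]
The at most $k$ elite neighbors of $v$ have $X_u^\sigma=O(L+E_\sigma)$, by \eqref{eq:X} and Proposition~\ref{prop:race}. Hence $\sum_\sigma\ell_\sigma=O(L)$, and the discrete Gronwall inequality gives $f(t)\le e^{O(L)}$. For $t\ge t_0$ this means $X_v^t\le e^{O(L)-c_0L^2/2}\le1/n$. Thus $\sum_{v\notin C^*}X_v^t=O(L^3N)$.

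For $t_0\le t<T_1$, the vertices of $C^*$ have weight $O(L^8B^*)=O(L^9N)$. So $Z_t=O(L^9N)$ and $\gamma_t=\Omega(1/(L^9\tau))$. Since the clock is bounded, $T_1=O(L^9\tau)$, which is less than $T$. The only remaining possibility is $S_{C^*}^{T_1}\ge L^8B^*$. Then $Q_v^{T_1}=S^{T_1}_{C^*}$ on $C^*$, which gives the last claim.
\end{proof}

\subsection{The takeover}

At time $T_1$ the star $C^*$ is ahead of every rival, but it may still be a tiny part of the population. As it grows, it passes its alleles to other genotypes. We show that these descendants cannot catch up.

\begin{proposition}\label{prop:takeover}
At some time $T_2=O(L^9\tau)$, the genotypes of $C^*$ have total frequency $1-o(1)$.
\end{proposition}
\begin{proof}
Write $S_t=S^t_{C^*}$, and let $T_2$ be the first $t\ge T_1$ with $S_t\ge n^2$ or $t=T$. All sums over time in this proof start at $T_1$. Put $\pi_t=\gamma_tS_t\le\rho$ and $G_t=e^{h(C^*)t/\tau}S_t$. For $t\le T$ we have $S_t\le G_t=(1+o(1))S_t$. As in Lemma~\ref{lem:clock}, $G_{t+1}\ge G_t(1+\pi_t)$. Hence $1/G_t-1/G_{t+1}\ge\gamma_t/2$ and $\ln(G_{t+1}/G_t)\ge\pi_t/2$. It follows that
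\begin{equation}\label{eq:rest}
\sum_{t<T_2}\gamma_t\le\frac2{L^8B^*},\qquad\sum_{t<T_2}\pi_t=O(L).
\end{equation}

For $v\notin C^*$ let $m_v=2X_v^{T_1}\le L^2B_v$. For an edge $g$, let $\lambda_g=\max_{t\le T_2}\sum_{\sigma<t}\gamma_\sigma e^{-\xi_g(t-\sigma)}$. We have $\lambda_g=O(L^{10}/h_g)$ by \eqref{eq:gamma}, and $\lambda_g\le2/(L^8B^*)$ by \eqref{eq:rest}. Use the first bound with Lemma~\ref{lem:graph}(d) for ordinary edges, and the second for elite edges. This gives
\begin{equation}\label{eq:lambda}
\sum_{u\notin C^*}m_u\lambda_{uv}=O(L^{-6})\qquad\text{for every vertex }v.
\end{equation}

Define the \emph{excess} of $v\notin C^*$ as $\delta_v^t=\max_{T_1\le\sigma\le t}(X_v^\sigma-m_v)_+$, and let $\Delta_t=\sum_{v\notin C^*}\delta_v^t$. Let $R_t=\sum_{v\in C^*}R_v^t$. Since $C^*$ is a star, $R_t$ is the weight of the edges with exactly one endpoint in $C^*$. We claim that
\begin{equation}\label{eq:claim}
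\Delta_t\le L^{-3}S_t\quad\text{and}\quad R_t\le L^{-3}S_t\qquad\text{for }T_1\le t\le T_2 .
\end{equation}
Suppose this holds before time $t$. Unrolling \eqref{eq:step} from time $T_1$, we get for $v\notin C^*$
\[
X_v^t\le\frac{m_v}2+\sum_u\sum_{\sigma<t}\gamma_\sigma X_u^\sigma\,(m_v+\delta_v^\sigma)\,e^{-\xi_{uv}(t-\sigma)} .
\]
For $u\notin C^*$ we use $X_u^\sigma\le m_u+\delta_u^\sigma$. By \eqref{eq:lambda}, \eqref{eq:claim} and \eqref{eq:rest}, these vertices contribute at most
\[
\Bigl(O(L^{-6})+\sum_{\sigma<t}\gamma_\sigma\Delta_\sigma\Bigr)(m_v+\delta_v^t)=O(L^{-2})(m_v+\delta_v^t).
\]
The vertices $u\in C^*$ on the side opposite to $v$ have total weight at most $S_\sigma+R_\sigma\le(1+L^{-3})S_\sigma\le2G_t$. They contribute at most
\begin{equation}\label{eq:inside}
2G_t\,m_v\sum_{u\in C^*}\lambda_{uv}+(1+L^{-3})\sum_{\sigma<t}\pi_\sigma\delta_v^\sigma .
\end{equation}
The term $O(L^{-2})m_v$ is less than $m_v/2$. All these bounds are nondecreasing in $t$, and they also hold at earlier times. So $(1-O(L^{-2}))\delta_v^t$ is at most \eqref{eq:inside}. Similarly, $R_t-R_{T_1}$ is at most the sum of \eqref{eq:inside} over $v\notin C^*$. Write $J_t=\sum_{\sigma<t}\pi_\sigma\Delta_\sigma$. Summing over $v$, and using \eqref{eq:lambda} and Proposition~\ref{prop:time}, we obtain
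\[
\Delta_t\le O(L^{-6})G_t+(1+O(L^{-2}))J_t,\qquad R_t\le O(L^{-6})G_t+2J_t .
\]
These inequalities hold at each $\sigma<t$ as well. Since $J_{\sigma+1}=J_\sigma+\pi_\sigma\Delta_\sigma$ and $G_{\sigma+1}\ge G_\sigma(1+\pi_\sigma)$,
\[
\frac{J_{\sigma+1}}{G_{\sigma+1}}\le\bigl(1+O(L^{-2})\pi_\sigma\bigr)\frac{J_\sigma}{G_\sigma}+O(L^{-6})\pi_\sigma .
\]
By \eqref{eq:rest}, $J_t/G_t=O(L^{-5})$. Thus $\Delta_t$ and $R_t$ are $O(L^{-5})S_t$, which proves \eqref{eq:claim}.

We now have $Z_t\le S_t+\sum_{v\notin C^*}X_v^t\le(1+L^{-3})S_t+O(L^3N)$ up to time $T_2$. By \eqref{eq:rest},
\[
T_2-T_1=\frac1\rho\sum_{t<T_2}\gamma_tZ_t=\frac{O(L+N)}{r}=O(\tau).
\]
Hence $T_2<T$, so $S_{T_2}\ge n^2$ and $S_{T_2}/Z_{T_2}=1-o(1)$.
\end{proof}

\section{Convergence and Equilibrium}

\subsection{Fixation}

The global optimum is still present at time $T_2$, and it has unlimited time to return. We show that it does not, unless it belongs to $C^*$.

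\begin{theorem}\label{th:main}
Fix $k\ge1$, and suppose that $r/s$ satisfies \eqref{eq:phase}. Then w.h.p.\ the $k$-champion wins, under both the RS and the SR dynamics. For $k=1$, the lower bound in \eqref{eq:phase} can be dropped.
\end{theorem}
\begin{proof}
The last sentence is proved in Appendix~\ref{apx:rare}. Assume \eqref{eq:phase}, and put $\kappa=L^{30}/\tau$ and $\zeta=h(C^*)/\tau$. Then $\zeta\le\kappa/100$, and $\kappa\le r$ because $r\tau=N\ge L^{40}$.

Let $p_i$ be the total frequency of the genotypes with exactly $i$ alleles outside $C^*$, for $i=0,1,2$. Define
\[
V=p_1+(2+\kappa/r)\,p_2 .
\]
By Proposition~\ref{prop:takeover}, $V\le1/100$ at time $T_2$. We claim that whenever $V\le1/100$, one generation multiplies $V$ by at most $e^{-\kappa/5}$.

Let $\tilde p_i$ be the frequencies after recombination. Recombination preserves allele frequencies, so $\tilde p_1+2\tilde p_2=p_1+2p_2\le V$. Also $\tilde p_2\le(1-r)p_2+rV^2/4$ and $\tilde p_1\ge p_1/2$. Thus the value of $V$ after recombination is
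\[
\tilde V\le V-\kappa p_2+\kappa V^2/4 .
\]
Let $f_i$ be the average of $e^{-\xi_g}$ in class $i$ after recombination. Then $f_0\ge e^{-\zeta}$ and $f_2\le1$. Edges of class $1$ are ordinary, so $f_1\le e^{-\kappa}$. After selection, $V$ becomes
\[
V'=\frac{\tilde p_1f_1+(2+\kappa/r)\tilde p_2f_2}{\tilde p_0f_0+\tilde p_1f_1+\tilde p_2f_2}.
\]
This ratio is below $1$ throughout the allowed range of the $f_i$. It therefore increases with $f_1$ and $f_2$, and decreases with $f_0$. Using $p_2+p_1/4\ge V/4$, we get
\[
V'\le\frac{\tilde V-\kappa\tilde p_1/2}{e^{-\zeta}(1-\kappa V)}
\le V\,e^{\zeta}\,\frac{1-\kappa/4+\kappa V/4}{1-\kappa V}\le Ve^{-\kappa/5}.
\]

So $V\to0$, and the frequency of the center $v$ of $C^*$ tends to $1$. It remains to compare the leaves. For a leaf $u$, let $\beta$ be the fraction of its carriers that do not carry $v$. Recombination maps $\beta$ to $(1-r)\beta$ plus a term that vanishes as $t\to\infty$. Selection does not increase $\beta$, because $uv$ is the fittest edge at $u$. Hence $\beta\to0$, and the average fitness of the carriers of $u$ tends to $w_{uv}$. Each allele's frequency is updated in proportion to this average. So the leaf with the largest $w_{uv}$ displaces the others, and the $k$-champion wins.
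\end{proof}

\subsection{Equilibrium quality}

By Lemma~\ref{lem:graph}(b), the winner is the best entry in both its row and its column, so it is a pure Nash equilibrium. We can now say how good an equilibrium it is.

\begin{corollary}\label{cor:rank}
In phase $k\ge2$, the rank and the quality $q$ of the winner satisfy
\[
\frac{\mathrm{rank}}{n^{1-1/k}}\to Y_k\qquad\text{and}\qquad n^{1+1/k}(1-q)\to2Y_k
\]
in distribution, where for $y\ge0$
\[
\Pr(Y_k>y)=\frac{2k}{(k!)^2}\int_{ky}^\infty(x-ky)^{k-1}\exp\Bigl(-\frac{2x^k}{(k!)^2}\Bigr)dx .
\]
\end{corollary}
\begin{proof}
Let $g$ be the $k$-champion. By Lemma~\ref{lem:poisson}, $n^{1+1/k}d_g$ converges to the first coordinate $Y_k$ of the Poisson point with the least coordinate sum. The part of the cone with sum at most $x$ has volume $x^k/(k!)^2$, so the least sum exceeds $x$ with probability $\exp(-2x^k/(k!)^2)$. Given that the sum is $x$, the point is uniform on that slice of the cone. Its first coordinate then exceeds $y$ with probability $(1-ky/x)_+^{k-1}$. This gives the formula.

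For each fixed $y$, the number of edges with $d\le yn^{-1-1/k}$ is w.h.p.\ $(y+o(1))n^{1-1/k}$. This count is monotone in $y$, so the claim on the rank follows. Finally, $1-q=2(d_g-d_{\min})/(1-2d_{\min})$, and $d_{\min}$ is of order $n^{-2}$.
\end{proof}

\section{Discussion}

\paragraph{What does rare sex maximize?}
Meir and Parkes~\cite{MP} argue that the regret bound of MWUA says nothing about the outcome beyond its being an equilibrium. On a random matrix, the dynamics itself says much more. It singles out one equilibrium among about $n/2$ by maximizing an explicit quantity, the $k$-mixability with $k=\lfloor2/\alpha\rfloor$. These quantities interpolate between fitness ($k=1$) and the mixability of~\cite{LPDF} ($k=n$). In each phase, the rank of the winner is polynomially smaller than the rank reached by best-response dynamics.

\paragraph{Does selection strength matter?}
Within a phase it does not. Two choices of $(r,s)$ in the same phase lead w.h.p.\ to the very same genotype, if the matrices are built from the same values $d_g$. Across phases it does: weakening selection at a fixed $r$ increases $k$, and each step multiplies $1-q$ by a power of $n$. These statements are asymptotic, and we do not claim that they account for the $8\times5$ experiments in~\cite{MP}.

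\paragraph{What is not covered?}
Theorem~\ref{th:main} leaves out a polylogarithmic window around each transition $r/s=n^{-2/k}$, $k\ge2$. For $k\ge3$, a tree that is not a star may be competitive there. The theorem also keeps $k$ fixed, so it does not reach constant values of $r/s$. Lastly, the proof relies on an infinite population and on the uniform start, since the margin between the leading stars is very small.

\paragraph{Conclusions}
For two genes with many alleles and random fitness, rare recombination leads to an outcome that can be predicted from a few entries of the matrix. The cost of sex is zero up to $r\approx s/n$, and then rises in discrete steps. At each step, the population judges an allele by one more of its partners.

\appendix

\section{Extension to Very Rare Recombination}\label{apx:rare}

The following proposition overlaps with phase $1$, and so completes the proof of Theorem~\ref{th:main}.

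\begin{proposition}
If $0\le r/s\le n^{-1.9}$, then w.h.p.\ the fittest genotype wins.
\end{proposition}
\begin{proof}
Denote the fittest edge by $*$. Call an edge a \emph{leader} if its cost is at most $sn^{-1.7}$, and let $\kappa=sn^{-1.4}$. By Lemma~\ref{lem:poisson} with $k=1$, w.h.p.\ $\xi_*\le sn^{-1.9}$, and $\xi_g-\xi_*\ge sn^{-2.1}$ for all $g\ne*$. W.h.p.\ no leader shares an endpoint with another edge of cost at most $\kappa$, since the expected number of such pairs is $O(n^{-0.1})$. Assume these properties and those of Lemma~\ref{lem:count}.

Let $t_1=\lceil n^{1.5}/s\rceil$, so that $\rho t_1=O(n^{-0.4})$. Since $\sum_u\gamma_\sigma X_u^\sigma=\rho$, Eq.~\eqref{eq:unroll} gives
\[
X_v^t\le O(L+E_t)+\rho\sum_{\sigma<t}X_v^\sigma .
\]
Summing over $t<t_1$ shows that $\sum_{t<t_1}X_v^t=O(Lt_1)$. Hence $X_v^t=O(L+E_t)$ for $t\le t_1$. By Lemma~\ref{lem:count}(a), every edge then has $\sum_{t<t_1}\gamma_tX_u^tX_v^t=O(L^2n^{-0.9})$. For $g\ne*$ we have $e^{-\xi_*t_1}-e^{-\xi_gt_1}=\Omega(n^{-0.6})$. So \eqref{eq:unroll} gives $z_g^{t_1}\le z_*^{t_1}$.

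Let $g\ne*$ be a leader, let $v$ be either of its endpoints, and put $\beta_t=(X_v^t-z_g^t)/z_g^t$. Then $\beta_0<n$, and
\[
\beta_{t+1}\le e^{\xi_g-\kappa}\bigl(\beta_t+\rho(1+\beta_t)\bigr)\le e^{-\kappa/2}\beta_t+\rho .
\]
Thus $\beta_t=O(n^{-0.5})$ for all $t\ge t_1$. At any such time with $z_g^t\le z_*^t$, one generation multiplies $z_g/z_*$ by at most
\[
e^{-(\xi_g-\xi_*)}\,\frac{1+\gamma_tz_g^t(1+O(n^{-0.5}))}{1+\gamma_tz_*^t}
\le e^{-sn^{-2.1}}\bigl(1+O(sn^{-2.4})\bigr)\le e^{-sn^{-2.1}/2}.
\]
By induction $z_g^t/z_*^t\to0$, and so $X_v^t/z_*^t\to0$.

If $v$ lies on no leader, then $X_v^{t+1}\le e^{-sn^{-1.7}}(1+\rho)X_v^t$, while $z_*^{t+1}\ge e^{-sn^{-1.9}}z_*^t$. Again $X_v^t/z_*^t\to0$. So every allele other than the two endpoints of $*$ dies out.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG} R.~Arratia, L.~Goldstein and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Annals of Probability}, 17:9--25, 1989.

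\bibitem{CLPV} E.~Chastain, A.~Livnat, C.~Papadimitriou and U.~Vazirani. Algorithms, games, and evolution. \emph{PNAS}, 111:10620--10623, 2014.

\bibitem{CMQS} A.~Collevecchio, H.~A. Mimun, M.~Quattropani and M.~Scarsini. Basins of attraction in two-player random ordinal potential games. arXiv:2407.05460, 2024.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On the evolution of random graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:17--61, 1960.

\bibitem{LPDF} A.~Livnat, C.~Papadimitriou, J.~Dushoff and M.~W. Feldman. A mixability theory for the role of sex in evolution. \emph{PNAS}, 105:19803--19808, 2008.

\bibitem{LPF} A.~Livnat, C.~Papadimitriou and M.~W. Feldman. An analytical contrast between fitness maximization and selection for mixability. \emph{Journal of Theoretical Biology}, 273:232--234, 2011.

\bibitem{MPP} R.~Mehta, I.~Panageas and G.~Piliouras. Natural selection as an inhibitor of genetic diversity: multiplicative weights updates algorithm and a conjecture of haploid genetics. In \emph{ITCS}, 2015. arXiv:1408.6270.

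\bibitem{MP} R.~Meir and D.~Parkes. On sex, evolution, and the multiplicative weights update algorithm. In \emph{AAMAS}, 2015. arXiv:1502.05056.

\bibitem{NS} R.~A. Neher and B.~I. Shraiman. Competition between recombination and epistasis can cause a transition from allele to genotype selection. \emph{PNAS}, 106:6866--6871, 2009.

\bibitem{NVMS} R.~A. Neher, M.~Vucelja, M.~M\'ezard and B.~I. Shraiman. Emergence of clones in sexual populations. \emph{Journal of Statistical Mechanics}, P01008, 2013. arXiv:1205.2059.

\bibitem{OS} R.~Oliveira and J.~Spencer. Connectivity transitions in networks with super-linear preferential attachment. \emph{Internet Mathematics}, 2:121--163, 2005.

\bibitem{PF} M.~Pontz and M.~W. Feldman. Loss of genetic variation in the two-locus multiallelic haploid model. \emph{Theoretical Population Biology}, 136:12--21, 2020.

\bibitem{Wei} D.~B. Weissman. Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. arXiv:2612.27555, 2026.

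\end{thebibliography}

\end{document}
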